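# The contribution of learning rate diversity to the long-run regret of a dopamine circuit on Bernoulli bandits

Claude

*Autonomous unpublished manuscript*

An animal that meets the same choice again and again should eventually stop choosing wrongly. Regret guarantees often let the learner tune its parameters to the length of the task, but a neural circuit is not told that length. We ask what a single circuit does in the long run when its parameters are held fixed. Does its fraction of errors vanish, and how fast?

We study the basal ganglia model of Wang, Lynch and Halassa[1]. Each action has an ensemble of synapses with different learning rates, and a sparse random sample of the ensemble is read on each trial. In their simulations, diverse rates help and the probability of a correct choice appears to reach 1. We find the exact order of the regret for every fixed circuit with constant rates in $(0,1)$ and positive initial weights, on every Bernoulli bandit with reward probabilities in $(0,1)$ and a unique best arm. The circuit enters through one number $\kappa$, the spread of learning rates that survives the sampling. The fraction of errors vanishes exactly when the log omission probabilities of the two best arms differ by a factor of at least $\kappa$. Diversity alone and sparsity alone both give $\kappa=1$, but together they can make the regret linear.

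**Additional Details** The circuit was later developed into the CogLink architecture[2]. The $O(\sqrt{AT\log AT})$ regret bound stated in [1], for $A$ arms and $T$ trials, concerns suitably chosen parameters and does not determine how a given circuit behaves as $T$ grows. Analyses of ensemble sampling[3] do not apply either, because their members are perturbed independently and fit the whole history.

With one synapse per action, the circuit is the choice rule of Sarin and Vahid[4], which favors the action with the best worst payoff. That criterion cannot separate Bernoulli arms. The underlying mechanism, that an underestimated action is avoided and so stays underestimated, is the hot stove effect[5]. Comparing arms through runs of failures goes back to Robbins[6]. Our three regimes are those of Bouchaud's trap model[7], and a related transition occurs in a model of habit[8]. Among other rules with constant rates, the classical two-armed bandit algorithm can settle on the wrong arm[9], and the two-armed stochastic gradient bandit has a threshold between logarithmic and polynomial regret[10]. To our knowledge, the threshold $\kappa$, the matching regret bounds and the learning curve below are new.

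**Model** There are $A\ge2$ arms. Arm $a$ pays 1 with probability $p_a$ and 0 otherwise, where $1>p_1>p_2\ge\dots\ge p_A>0$. Its successive pulls reveal an i.i.d. *stream* of rewards, independent of the other streams. It has $M$ synapses $v_{ai}$, with initial weights $\bar v_{ai}>0$ and rates $0<\eta_1\le\dots\le\eta_M<1$.

On each trial, every arm independently draws a uniform $K$-element subset $S\subseteq[M]$, called its *mask*, and reports $v_a^S=\frac1K\sum_{i\in S}v_{ai}$. The arm $\alpha$ with the largest report is pulled, with ties broken at random. Its reward $r$ updates all its synapses by $v_{\alpha i}\leftarrow v_{\alpha i}+\eta_i(r-v_{\alpha i})$. If $N_a$ counts the pulls of $a$ in $T$ trials, the regret is $R(T)=\sum_a(p_1-p_a)\mathbb EN_a$. An *error* is a pull of an arm other than 1.

We call $\{1,\dots,K\}$ the *slow* mask and $\{M-K+1,\dots,M\}$ the *fast* mask, and we set

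$$\ell_a=-\log(1-p_a),\qquad \lambda_i=-\log(1-\eta_i),\qquad \kappa=\frac{\lambda_{M-K+1}}{\lambda_1},\qquad \gamma_a=\kappa\frac{\ell_a}{\ell_1},\qquad\gamma=\gamma_2 .$$

During a series of omissions, a report decays at the rate of the slowest synapse in its mask. Thus $\kappa$ is the ratio of the fastest to the slowest decay that the readout can produce.

**Result** We first hold the circuit fixed and let the number of trials grow.

**Theorem 1.** *For every circuit and bandit as above, as $T\to\infty$,*

$$R(T)=\begin{cases}\Theta(T^{\gamma})&\text{if }\gamma<1,\\ \Theta(T/\log T)&\text{if }\gamma=1,\\ \Theta(T)&\text{if }\gamma>1.\end{cases}$$

*If $\gamma<1$, then also $\mathbb EN_a=\Theta(T^{\gamma_a})$ for every $a\ge2$. The constants depend on the circuit and the bandit.*

For example, take $p_1=0.7$, $p_2=0.3$ and rates ranging from $0.1$ to $0.5$. With $K=M$ we get $\gamma\approx0.30$. With $K=1$ we get $\gamma\approx1.95$, so the probability of a correct choice does not converge to 1, however large the ensemble is.

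**Corollary.**

1. *A fixed circuit has regret $o(T)$ on every bandit as above if and only if at least $M-K+1$ synapses share the slowest rate.*
2. *If all arms use one common random mask on each trial, Theorem 1 holds with $\kappa=1$, whatever the rates.*
3. *If rewarded trials use separate rates $\eta_i^+\in(0,1]$, Theorem 1 holds with $\kappa$ computed from the omission rates alone.*

So a circuit can have the diverse asymmetries of a distributional dopamine code[11] and keep sublinear regret on all these bandits, provided its omission rates agree.

The constants in Theorem 1 can be extreme when learning is slow. For two arms and optimistic initial weights, we can follow the whole learning curve on a logarithmic scale. Let $\lambda_i=\varepsilon\theta_i$ with fixed $0<\theta_1\le\dots\le\theta_M$, so that $\gamma$ does not depend on $\varepsilon$. For nonempty $S\subseteq[M]$ and $x>0$, define

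$$w_S(u)=\frac1{|S|}\sum_{i\in S}\theta_ie^{-\theta_iu},\qquad \Lambda_a^S(s)=-\int_0^\infty\log\!\big(1-p_a+p_ae^{-sw_S(u)}\big)\,du,$$

$$I_a^S(x)=\sup_{s\ge0}\big[\Lambda_a^S(s)-sx\big],\qquad F=I_1^{\rm fast},\qquad G=I_2^{\rm slow}.$$

**Theorem 2.** *Let $A=2$, and fix $M$, $K$, the bandit and initial weights $\bar v_{ai}\ge1$. For every $\tau>0$,*

$$\lim_{\varepsilon\to0}\ \varepsilon\log R\big(\lfloor e^{\tau/\varepsilon}\rfloor\big)=\rho(\tau):=\min_{0<x\le p_2}\big[G(x)+(\tau-F(x))_+\big].$$

*The value $\rho(\tau)$ is nonincreasing in $K$, and $\rho(\tau)=\min(\gamma,1)\,\tau+O(1)$ as $\tau\to\infty$. If $\gamma>1$, then $\rho(\tau)=\tau-\Phi$ for all large $\tau$, where $\Phi=\max_{0<x\le p_2}[F(x)-G(x)]>0$.*

In the linear regime, the fraction of errors on these time scales therefore levels off at $e^{-(\Phi+o(1))/\varepsilon}$. Such a floor can be too small to see in a simulation.

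The analysis treats a bad stretch of rewards as a trap. An inferior arm $a$ suffers $k$ omissions in a row with probability $e^{-\ell_ak}$. It is then ignored until the best arm suffers about $k/\kappa$ omissions, which takes about $e^{\ell_1k/\kappa}$ trials. The mean trapping time should thus be infinite exactly when $\gamma_a\le1$. The proofs must also control the traps of the best arm and the competition among inferior arms.

*Streaks and runs.* Put $\beta=\ell_1/\kappa$, so that $\gamma_a=\ell_a/\beta$. Positive constants $c,C$ depend only on the circuit and the bandit. The *streak* $k_a$ is the number of pulls of $a$ since its last reward, or since the start if it has had none. Its expected number of pulls until $k_a\ge k$ is at most $(e^{\ell_ak}-1)/p_a$, from any starting streak.

Cut each stream after every 1, and call the pieces *runs*. A run with $J$ zeros consists of pulls at streaks $0,\dots,J$, and $\mathbb P(J\ge k)=e^{-\ell_ak}$. A run is *opened* at the start and after every reward. Let $\nu_a$ count the runs of $a$ opened within $T$ trials, so that $\mathbb E\nu_a=1+p_a\mathbb EN_a$. Whether a run is opened is independent of its content. This gives Wald's identity: for $f\ge0$,

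$$\mathbb E\sum_{j\le\nu_a}\ \sum_{k\le J_j}f(k)=\mathbb E\nu_a\sum_{k\ge0}e^{-\ell_ak}f(k).\tag{1}$$

The same identity holds for the runs opened between two stopping times.

**Lemma 1.** *There are an integer $D$ and a number $\pi>0$ such that the following hold on every trial, given the past and all the streams, for all $a\ne b$.*

- *(a) If $k_b>\kappa k_a+D$, then $b$ is not pulled.*
- *(b) If $\kappa k_a\ge k_b+D$, then with probability at least $\pi$ the arm pulled is not $a$.*
- *(c) If $k_b\ge k_a+D$, then $a$ is at least as likely to be pulled as $b$.*

*Proof.* At the start of a run, every weight of that arm lies between $c_-=\min(\eta_1,\min\bar v)$ and $c_+=\max(1,\max\bar v)$. Hence $c_-e^{-\lambda_ik_a}\le v_{ai}\le c_+e^{-\lambda_ik_a}$. With $\lambda(S)=\min_{i\in S}\lambda_i$, this gives

$$\frac{c_-}K\,e^{-\lambda(S)k_a}\le v_a^S\le c_+e^{-\lambda(S)k_a}.$$

The rate $\lambda(S)$ ranges from $\lambda_1$ for the slow mask to $\kappa\lambda_1$ for the fast mask. Choose $D$ with $e^{\lambda_1D}>Kc_+/c_-$, and let $\pi=\binom MK^{-2}$.

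In case (a), every report of $a$ exceeds every report of $b$. In case (b), the slow report of $b$ exceeds the fast report of $a$. In case (c), $v_{ai}>v_{bi}$ for all $i$. So whenever $b$ has a largest report, exchanging the masks of $a$ and $b$ makes $a$ the unique winner, and this exchange preserves the law of the masks. ∎

**Lemma 2.** *Let $a\ne b$, and start at a stopping time at which $k_a=k$. Given the past and the stream of $a$, the expected number of rewards that $b$ collects before the next pull of $a$ is at most $Ce^{\ell_bk}$.*

*Proof.* Sum Lemma 1(c) over the trials up to and including the next pull of $a$. The expected number of pulls of $b$ at streaks at least $k+D$ is at most the expected number of pulls of $a$, hence at most 1.

Each reward of $b$ opens a run, which has $J\ge k+D$ with probability $e^{-\ell_b(k+D)}$. Every such run, except possibly the last, contains one of the pulls just counted. By (1), the expected number of rewards is at most $2e^{\ell_b(k+D)}$. ∎

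*Proof of Theorem 1.* The bound $R(T)\le T$ is trivial. We prove the remaining bounds in four steps.

*Step 1: if $\gamma_b<1$, then $\mathbb EN_b\le CT^{\gamma_b}$.* Let $J^*$ be the length of the longest string of zeros in the first $T$ entries of the stream of arm 1, and put $X=e^{\ell_1J^*}$. A union bound gives $\mathbb P(X>x)\le T/x$. By Lemma 1(a), arm $b$ is not pulled again within $T$ trials once $k_b>\kappa J^*+D$. Since $J^*$ is independent of the stream of $b$,

$$\mathbb EN_b\le C\,\mathbb Ee^{\kappa\ell_bJ^*}=C\,\mathbb EX^{\gamma_b}\le \frac{C\,T^{\gamma_b}}{1-\gamma_b}.$$

*Step 2: if $b\ge2$ and $\gamma_b=1$, then $\mathbb EN_b\le CT/\log T$.* Here $\ell_b=\beta<\ell_1$. Charge $e^{\beta k}$ for each pull of $b$ at streak $k$. Divide time into epochs, each ending with a reward from arm 1. We claim that each epoch has expected charge at most $C$, given the past.

Let $k_0$ be the streak of $b$ when the epoch begins. Condition on the number $J$ of zeros in the run of arm 1 for this epoch, which is independent of the past. By Lemma 1(a), arm $b$ is pulled only at streaks at most $\kappa J+D$ during the epoch.

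Applying Lemma 2 at $k_1=0,\dots,J$ shows that $b$ opens at most $Ce^{\beta J}$ new runs in expectation. By (1), their expected charge is at most $Ce^{\beta J}(\kappa J+D+1)$. This has a finite mean over $J$ because $\beta<\ell_1$.

The run of $b$ already in progress reaches streak $k\ge k_0$ with probability $e^{-\beta(k-k_0)}$. Averaged over $J$, its charge is at most

$$\sum_{k\ge k_0}e^{\beta k}e^{-\beta(k-k_0)}\,\mathbb P(\kappa J+D\ge k)\le e^{\beta k_0}\sum_{k\ge k_0}e^{-\beta(k-D)}\le C.$$

This proves the claim, so the expected charge in $T$ trials is at most $CT$.

Now apply (1) with $f(k)=e^{\beta k}\mathbf 1\{k\le L\}$ and $L=\lfloor\beta^{-1}\log T\rfloor$. The completed runs contribute at most their charge, and the last run contributes at most $CT$. Thus $(L+1)\mathbb E\nu_b\le CT$.

*Step 3: lower bounds for $\gamma\le1$.* Let $m=\min_{a\ge2}k_a$, which changes only at errors. Divide time into *waits*, each ending with an error. Until a wait ends, only arm 1 is pulled. It reaches streak $\lceil(m+D)/\kappa\rceil$ within $Ce^{\beta m}$ pulls in expectation, and by Lemma 1(b) the next trial is then an error with probability at least $\pi$. Repeating this attempt gives

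$$\mathbb E[\text{length of a wait}\mid\text{past at its start}]\le Ce^{\beta m}.\tag{2}$$

Fix $b\ge2$ and an integer $L\ge1$, and let $\sigma$ be the first time that $k_b=L$. By (1), $\mathbb P(\sigma\le T)\le e^{-\ell_bL}\mathbb E\nu_b$.

Sum (2) over the waits that begin before $\min(T,\sigma)$. Each has $m<L$. All but at most one end within $T$ trials, with a pull at a streak at least $m$. By (1),

$$T\big(1-e^{-\ell_bL}\mathbb E\nu_b\big)\le\mathbb E\min(T,\sigma)\le Ce^{\beta L}+C\sum_{a\ge2}\varphi_a(L)\,\mathbb E\nu_a,\tag{3}$$

where $\varphi_a(L)=\sum_{k\ge0}e^{-\ell_ak+\beta\min(k,L)}$. We have $\varphi_a(L)\le Ce^{(\beta-\ell_a)L}$ if $\gamma_a<1$, and $\varphi_a(L)\le C(L+1)$ if $\gamma_a=1$.

Take $L=\lfloor\beta^{-1}\log(\delta T)\rfloor$. The first term on the right of (3) is at most $C\delta T$. By Step 1, each arm with $\gamma_a<1$ contributes at most $C\delta^{1-\gamma_a}T$. Fix $\delta>0$ so that these terms total at most $T/4$. Then

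$$T\Big(\frac34-e^{-\ell_bL}\mathbb E\nu_b\Big)\le C\log T\sum_{a\ge2:\ \gamma_a=1}\mathbb E\nu_a.$$

If $\gamma<1$, the sum is empty, so $\mathbb E\nu_b\ge cT^{\gamma_b}$ for every $b\ge2$. If $\gamma=1$, take $b=2$. Either $\mathbb E\nu_2\ge e^{\beta L}/2\ge cT$, or the sum is at least $cT/\log T$. Both cases give the required bound.

*Step 4: the lower bound for $\gamma>1$.* Summing (2) over all waits that begin before $T$ gives

$$T\le C\,\mathbb E\Big[e^{\beta m(T)}+\sum_{\text{errors within }T}e^{\beta m}\Big],\tag{4}$$

where $m$ is evaluated just before each error. If $\gamma_a>1$, then $m\le k_a$ and (1) bound the contribution of the errors on arm $a$ by $C\mathbb E\nu_a$. The term $e^{\beta m(T)}\le e^{\beta k_2(T)}$ is bounded in the same way.

For an arm $b$ with $\gamma_b\le1$, divide time at the pulls of arm 2. In a stretch with $k_2=k$, we have $m\le\min(k_b,k)$. The run of $b$ in progress contributes at most $e^{\beta k}/p_b$ in expectation. By Lemma 2 and (1), its new runs contribute at most

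$$Ce^{\ell_bk}\varphi_b(k)\le C(k+1)e^{\beta k}.$$

Sum over the stretches by applying (1) to arm 2. Since $\ell_2>\beta$, the total is at most $C\mathbb E\nu_2$. Hence (4) gives $T\le C\sum_{a\ge2}\mathbb E\nu_a$, and the regret is linear. ∎

*Proof of the Corollary.* If $\kappa=1$, then $\gamma=\ell_2/\ell_1<1$. If $\kappa>1$, then $\gamma>1$ when $p_2$ is close to $p_1$. This proves part 1.

The proof of Theorem 1 used the circuit only through Lemma 1. With a common mask, $k_b\ge k_a+D$ forces $v_b^S<v_a^S$, which gives the lemma with $\kappa=1$. Separate reward rates only change $c_-$. ∎

*Slow learning.* We now assume the setting of Theorem 2. Write $X\lesssim Y$ for $X\le e^{o(1/\varepsilon)}Y$.

The function $\Lambda_a^S$ is strictly concave, with derivative $\int_0^\infty w_S(u)P_s(u)\,du$, where

$$P_s(u)=\frac{p_ae^{-sw_S(u)}}{1-p_a+p_ae^{-sw_S(u)}}.$$

This derivative falls from $p_a$ to 0 as $s$ grows. Let $s(x)$ be the point where it equals $x$, with $s(x)=0$ for $x\ge p_a$. Then $I_a^S$ has derivative $-s(x)$ and vanishes exactly for $x\ge p_a$. Since $s(x)$ is nondecreasing in $p_a$,

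$$I_1^S-I_2^S\ \text{ is nonincreasing.}\tag{5}$$

Put $\theta(S)=\min_{i\in S}\theta_i$. The kernel $w_S(u)$ lies between two constant multiples of $e^{-\theta(S)u}$. Substituting $z=se^{-\theta(S)u}$ in the integral gives $\Lambda_a^S(s)=\frac{\ell_a}{\theta(S)}\log(1+s)+O(1)$. Hence

$$I_a^S(x)=\frac{\ell_a}{\theta(S)}\log\frac1x+O(1)\qquad(0<x\le1).\tag{6}$$

Let $h=\lceil\varepsilon^{-2}\rceil$. For a *block* of $h$ consecutive rewards $r_0,\dots,r_{h-1}$ of arm $a$, listed with the most recent first, put

$$Z_{ai}=\sum_{j<h}\eta_ie^{-\lambda_ij}r_j,\qquad Z_a^S=\frac1{|S|}\sum_{i\in S}Z_{ai}.$$

Whatever the earlier history, at the end of the block we have $Z_a^S\le v_a^S\le Z_a^S+\zeta$, where $\zeta=c_+e^{-\theta_1/\varepsilon}\to0$. Write $v_a^S(n)$ for the report after $n$ pulls of $a$. Then

$$\mathbb P\big(v_a^S(n)\le x\big)\le\mathbb P\big(Z_a^S\le x\big)\quad\text{for all }n\ge0.\tag{7}$$

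For $n<h$, this follows by padding the stream with independent earlier rewards and using $\bar v_{ai}\ge1$.

Say that $S'$ is *faster* than $S$ if every nonincreasing sequence indexed by $[M]$ has an average over $S'$ no larger than its average over $S$. Every mask is faster than the slow mask, and the fast mask is faster than every mask.

**Lemma 3.** *If $S'$ is faster than $S$, then $I_a^{S'}\le I_a^S$. Uniformly for $x$ in compact subsets of $(0,\infty)$,*

$$\varepsilon\log\mathbb P(Z_a^S\le x)\to-I_a^S(x),\qquad \varepsilon\log\mathbb P\Big(\max_{|S|=K}Z_2^S\le x\Big)\to-G(x).$$

*Proof.* We use Cramér's tilting argument. By Riemann sums, $\varepsilon\log\mathbb Ee^{-sZ_a^S/\varepsilon}\to-\Lambda_a^S(s)$. Markov's inequality gives both upper bounds.

For the lower bounds, tilt the law of the block by $e^{-sZ_a^S/\varepsilon}$ with $s=s(x)$. The rewards remain independent. Each $Z_{ai}$ has variance $O(\varepsilon)$, and its mean tends to

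$$\mu_i=\int_0^\infty e^{-u}P_s(u/\theta_i)\,du.$$

The average of $\mu_i$ over $S$ is $\min(x,p_a)$. Since $P_s$ is nondecreasing, $\mu_1\ge\dots\ge\mu_M$.

The event that every $Z_{ai}$ is within $\delta$ of $\mu_i$ has tilted probability tending to 1. Its original probability is therefore $\gtrsim e^{-(I_a^S(x)+s\delta)/\varepsilon}$. On this event, $Z_a^{S'}\le x+\delta$ simultaneously for all $S'$ faster than $S$, including $S$ itself.

Replace $x$ by $x-\delta$ and let $\delta\to0$. This gives both lower bounds, and comparison with the upper bound for $S'$ gives $I_a^{S'}\le I_a^S$. The convergence is locally uniform because the functions are monotone and their limits are continuous. ∎

*Proof of Theorem 2.* Let $T=\lfloor e^{\tau/\varepsilon}\rfloor$, and let $U=\max_{|S|=K}v_2^S$ be the largest possible report of arm 2. Since $R(T)=(p_1-p_2)\mathbb EN_2$, it suffices to estimate $\mathbb EN_2$.

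*Upper bound.* Fix $x\in(0,p_2]$. Call a pull of arm 2 *low* if it is made when $U\le x$, and let $Y$ count the low pulls in $T$ trials.

Cut the stream of arm 2 into blocks. At least $N_2/h$ blocks are begun, and whether a block is begun is independent of its content. Every begun block with $\max_SZ_2^S\le x-\zeta$, except possibly the last, is followed by a low pull. Wald's identity and Lemma 3 give

$$\mathbb EN_2\lesssim e^{G(x)/\varepsilon}(1+\mathbb EY).$$

It remains to prove that $\mathbb EY\lesssim1+Te^{-F(x)/\varepsilon}$.

Put $H=I_1^{\rm slow}$, so that $H\ge F$. By (6), we can choose $x_0\in(0,x)$ with $H(x_0)>2\tau$. By (7), the event that $v_1^{\rm slow}(n)\le x_0$ for some $n<T$ has probability at most $1/T$ for small $\varepsilon$. It contributes at most 1 to $\mathbb EY$.

Now condition on the stream of arm 1. For $n<T$, consider the stretch of trials in which arm 1 has been pulled exactly $n$ times, and put $y=v_1^{\rm slow}(n)$. A trial with $v_2^{\rm slow}<y$ ends the stretch with probability at least $\pi$. So the stretch contains at most $1/\pi$ such trials in expectation. There are two cases.

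Suppose $y>x$. Then every low pull is such a trial. A low pull also requires $\min_Sv_1^S(n)\le x$, which has probability $\lesssim e^{-F(x)/\varepsilon}$ by (7) and Lemma 3. These stretches contribute $\lesssim Te^{-F(x)/\varepsilon}$.

Suppose $x_0<y\le x$. Let $B$ count the pulls of arm 2 in the stretch. The block argument above, applied to blocks with $Z_2^{\rm slow}<y-\zeta$, gives $\mathbb EB\lesssim e^{G(y)/\varepsilon}$. For $j\ge0$, pull $j+h+1$ of the stretch is low only if $B\ge j+1$ and the rewards of pulls $j+1,\dots,j+h$ have $Z_2^{\rm slow}\le x$. These two events are independent. The expected number of low pulls is thus at most

$$h+\mathbb EB\cdot\mathbb P(Z_2^{\rm slow}\le x)\lesssim e^{(G(y)-G(x))/\varepsilon}.$$

Average over $y$, using (7), Lemma 3 and arbitrarily fine partitions of $[x_0,x]$. These stretches contribute

$$\lesssim T\max_{x_0\le z\le x}e^{(G(z)-H(z)-G(x))/\varepsilon}=Te^{-H(x)/\varepsilon}\le Te^{-F(x)/\varepsilon},$$

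where the equality follows from (5). Minimizing over $x$ proves the upper bound.

*Lower bound.* Condition on the stream of arm 2, and let $U(n)$ be the value of $U$ after $n$ pulls. A block of arm 1 with $Z_1^{\rm fast}<U(n)-\zeta$ is followed by a pull of arm 2 with probability at least $\pi$. The expected time from pull $n$ to pull $n+1$ of arm 2 is therefore at most

$$\frac{h+1}{\pi\,\mathbb P(Z_1^{\rm fast}<U(n)-\zeta)}.\tag{8}$$

Since $U(0)\ge1>p_1$, the first pull takes $O(h)$ trials in expectation. So $N_2\ge1$ with probability tending to 1, which settles the case $\rho(\tau)=0$.

Otherwise write $\rho=\rho(\tau)$ and take $0<\rho'<\rho$. Put $N=\lceil e^{\rho'/\varepsilon}\rceil$, and choose $x_*<p_2$ with $\rho'<G(x_*)<\rho$. By (7), the event $\Omega$ that $U(n)>x_*$ for all $n<N$ has probability tending to 1.

Let $t_N$ be the time of pull $N$ of arm 2. On $\Omega$, the bound (8) is $\lesssim e^{F(\min(U(n),p_2))/\varepsilon}$. Averaging as before,

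$$\mathbb E[t_N\mathbf 1_\Omega]\lesssim N\max_{x_*\le x\le p_2}e^{(F(x)-G(x))/\varepsilon}.$$

For these $x$ we have $G(x)<\rho\le G(x)+(\tau-F(x))_+$, and hence $F(x)-G(x)\le\tau-\rho$. It follows that $\mathbb E[t_N\mathbf 1_\Omega]=o(T)$, so $N_2\ge N$ with probability tending to 1. Letting $\rho'\to\rho$ proves the limit formula.

*Shape of the curve.* By Lemma 3, increasing $K$ can only increase $F$ and decrease $G$, so it cannot increase $\rho$. By (6), $G=\gamma F+O(1)$.

If $\gamma\le1$, then $G+(\tau-F)_+\ge\gamma\tau-O(1)$, and the point with $F(x)=\tau$ attains this up to $O(1)$.

If $\gamma>1$, then $F-G\to-\infty$ as $x\to0$. So $F-G$ attains its maximum $\Phi\ge F(p_2)>0$ at some point $x^*$. We always have $\rho(\tau)\ge\tau-\Phi$, with equality once $\tau\ge F(x^*)$. ∎

---

[1] Wang, Lynch and Halassa, "The contribution of distributional activities of dopamine in the exploration" (2023).

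[2] Wang, Lynch and Halassa, "The neural basis for uncertainty processing in hierarchical decision making" (2025).

[3] Lu and Van Roy, "Ensemble sampling" (2017); Janz, Akhavan and Szepesvári, "Sharp analysis of linear ensemble sampling" (2026).

[4] Sarin and Vahid, "Payoff assessments without probabilities: a simple dynamic model of choice" (1999).

[5] Denrell and March, "Adaptation as information restriction: the hot stove effect" (2001).

[6] Robbins, "A sequential decision problem with a finite memory" (1956).

[7] Bouchaud, "Weak ergodicity breaking and aging in disordered systems" (1992).

[8] Moran et al., "By force of habit: self-trapping in a dynamical utility landscape" (2020).

[9] Lamberton, Pagès and Tarrès, "When can the two-armed bandit algorithm be trusted?" (2004).

[10] Baudry et al., "Does stochastic gradient really succeed for bandits?" (2025).

[11] Dabney et al., "A distributional code for value in dopamine-based reinforcement learning" (2020).
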